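# A SHORT CONVERGENCE PROOF FOR THE ALESQP AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for ALESQP, the augmented Lagrangian method of Antil, Kouri and Ridzal. The method minimizes over a Banach space subject to a nonlinear equation and convex constraints on $Tx$, where $T$ is a bounded linear map into a Hilbert space. The theorem concerns smooth problems with a weakly lower semicontinuous equality residual and a pseudomonotone Lagrangian derivative. It states that feasible weak/weak\* accumulation points of the primal-dual iterates are stationary.

Our proof rests on one inequality that controls stationarity and constraint violation together. It needs no convergence of the penalty multipliers, no injectivity of $T^*$, no regularity of the constraint intersection and no coupling of the penalty parameters. For feasible problems, the same inequality shows that weak accumulation points are feasible whenever the Lagrangian derivatives remain bounded. Stationarity is understood as a variational inequality. Its multiplier form follows when $T$ is surjective, and we show that this form can fail otherwise.

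**Key words.** augmented Lagrangian; ALESQP; weak accumulation points; pseudomonotone operators; multiple penalties

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C48

## 1. Introduction.

We revisit the convergence theory of the ALESQP method [1] for the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)=0,\quad Tx\in C:=C_1\cap\dots\cap C_m. \tag{1.1}$$

Here $f:X\to\mathbb R$ and $g:X\to Y$ are smooth maps on a real Banach space, $Y$ is a real Banach space, and $T$ is a bounded linear map into a real Hilbert space $Z$. The sets $C_i\subseteq Z$ are closed and convex. ALESQP keeps the equation $g(x)=0$ in its subproblems and gives each $C_i$ its own multiplier and penalty parameter. Its main convergence theorem [1, Th. 5.15] says that, under semicontinuity and pseudomonotonicity assumptions, feasible weak/weak\* accumulation points are stationary. A companion result [1, Th. 5.9] addresses feasibility.

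The original proof first shows by a Cauchy argument that the stored and trial multipliers converge strongly when the penalties are bounded. From this it derives an asymptotic normality property. Feasibility is a separate argument, which uses index sets of penalty and multiplier updates, the synchronized growth of the penalties, the injectivity of $T^*$ and the fixed points of averaged projections. The recent risk-averse extension [2] retains the dual convergence theorem, the index sets and the injectivity hypothesis.

Our proof is shorter for three reasons. First, the multiplier acceptance test already bounds the multipliers in terms of the penalties. This bound suffices, so the dual convergence theory drops out. Second, we keep a quadratic term that the normality argument discards. It measures the constraint violation, so feasibility and stationarity come from the same inequality. Third, we estimate each constraint by itself, so the penalties need not be synchronized. The complete proof of the main theorem consists of Lemmas 5.1 and 5.2 and the few lines after Theorem 5.3.

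The ingredients have precedents. The method of multipliers is due to Hestenes [10] and Powell [13]. Growth control for the multipliers goes back to Conn, Gould and Toint [7, L. 4.2]. It appears in [1, L. 5.2] and is the principle behind elastic safeguarding [4, 8]. The closest arguments to our Lemma 5.2 are [1, Prop. 5.7] and the approximate normality estimate of Börgens, Kanzow and Steck [5]. Both use the projection inequality and distinguish bounded from unbounded penalties. The analysis in [5] has a single penalty and bounded multiplier estimates, and it treats feasibility separately under a complete continuity assumption. Testing a penalized condition with a feasible point is classical for variational inequalities [12]; see also the proof of [11, Th. 4.4]. Passing to the limit by pseudomonotonicity is due to Brezis [6]. Our contribution is to combine these devices in one estimate for ALESQP.

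Two statements in [1] need correction. (We refer throughout to the preprint version.)

- Theorem 5.15 there expresses stationarity with the cone $T^*N_C(T\bar x)$, while its proof yields the possibly larger cone $N_{T^{-1}(C)}(\bar x)$. We prove the latter form in general and the former for surjective $T$. Example 6.1 shows that, in Hilbert space and under the assumptions of [1], the former can fail for every nonsurjective $T$.
- The first assertion of Theorem 5.9 there needs a restriction on the subsequence. See Remark 5.8 and Example 6.2.

Sections 2–4 fix the notation, the assumptions and the iteration. Section 5 proves the main theorem and then derives the accompanying results on feasibility and finite termination. Section 6 contains the two examples. We do not discuss the subproblem solver or the extensions in [1, § 6].

## 2. Notation.

We write $\langle\cdot,\cdot\rangle$ for duality pairings and $(\cdot,\cdot)$ for Hilbert space inner products, and we identify $Z^*$ with $Z$. The arrows $\to$, $\rightharpoonup$ and $\rightharpoonup^*$ denote norm, weak and weak\* convergence. For a nonempty closed convex set $S$, the distance function is $d_S$ and the normal cone at $x\in S$ is

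$$N_S(x)=\{\xi\mid\langle\xi,y-x\rangle\le0\ \ \forall\,y\in S\}.$$

If $S\subseteq Z$, the projection $\mathbf P_S$ is nonexpansive and satisfies [3, Th. 3.14]

$$(z-\mathbf P_S(z),\,c-\mathbf P_S(z))\le0\qquad\forall\,z\in Z,\ c\in S. \tag{2.1}$$

## 3. Problem Formulation and Assumptions.

Set $D:=T^{-1}(C)$ and $G(x,\zeta):=f'(x)+g'(x)^*\zeta$ for $\zeta\in Y^*$. A point $\bar x$ is *feasible* if $g(\bar x)=0$ and $\bar x\in D$. A feasible point is *stationary* if, for some $\bar\zeta\in Y^*$,

$$\langle G(\bar x,\bar\zeta),y-\bar x\rangle\ge0\qquad\forall\,y\in D, \tag{3.1}$$

that is, $-G(\bar x,\bar\zeta)\in N_D(\bar x)$. The *multiplier form* of this condition is

$$-G(\bar x,\bar\zeta)\in T^*N_C(T\bar x). \tag{3.2}$$

We keep the labels of [1] for the assumptions. Conditions (A0) and (A1) are in force throughout.

**Assumption 3.1** (Problem Data).

- (A0) Problem (1.1) has a feasible point.
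- (A1) $f$ and $g$ are continuously Fréchet differentiable.
- (A2) $T^*$ is injective.
- (A3) $\|g(\cdot)\|$ is weakly lower semicontinuous.
- (A5) Whenever $x_k\rightharpoonup x$, $\zeta_k\rightharpoonup^*\zeta$ and $\limsup_k\langle G(x_k,\zeta_k),x_k-x\rangle\le0$, we have
$$\langle G(x,\zeta),x-y\rangle\le\liminf_k\,\langle G(x_k,\zeta_k),x_k-y\rangle\qquad\forall\,y\in D.$$

In [1] it is also assumed that $f$ is weakly lower semicontinuous. Assumption (A4) there requires that $\max_i d_{C_i}(Tx_k)\to0$ imply $d_C(Tx_k)\to0$ for bounded $\{x_k\}$. We use neither condition.

*Remark 3.2* (Multiplier Form). If $T$ is surjective, then (3.1) implies (3.2) at any $\bar x\in D$. Indeed, $\bar x+\ker T\subseteq D$, so $G(\bar x,\bar\zeta)$ vanishes on $\ker T$. By the open mapping theorem, $-G(\bar x,\bar\zeta)=T^*\mu$ for some $\mu\in Z$. Since $T(D)=C$, (3.1) says that $\mu\in N_C(T\bar x)$. Under (A2) the range of $T$ is dense, so this applies whenever the range is closed, and in particular when $X$ or $Z$ is finite dimensional.

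## 4. The Augmented Lagrangian Iteration.

Given $x^k\in X$, $\zeta^k\in Y^*$, multipliers $\lambda_i^k\in Z$ and penalties $r_i^k>0$, define $G^k:=G(x^k,\zeta^k)$ and

$$s_i^k:=\mathbf P_{C_i}(Tx^k+\lambda_i^k/r_i^k),\qquad w_i^k:=Tx^k-s_i^k,\qquad \mu_i^k:=\lambda_i^k+r_i^kw_i^k. \tag{4.1}$$

The trial multiplier $\mu_i^k$ is denoted by $\Lambda_i(x^{(k)},\lambda_i^{(k)},r_i^{(k)})$ in [1]. In this notation the method reads as follows.

**Algorithm 4.1** (ALESQP outer iteration [1, Alg. 4.1]).

*Input.* For each $i$, choose $\lambda_i^1\in Z$, positive numbers $r_i^1,\tau_i^0,\alpha_i,\beta_i,\nu_i$, and constants $\theta_i\in(0,1)$, $\gamma_i\in(0,\frac12)$, $\eta_i>1$. Choose $\bar\eta>1$, $K_0\in\mathbb N\cup\{\infty\}$ and nonnegative null sequences $\{\delta^k\}$, $\{\varepsilon^k\}$. Put $\vartheta_i(r):=\min\{1/r,\theta_i\}$ and $\tau_i^1:=\tau_i^0\,\vartheta_i(r_i^1)^{\alpha_i}$.

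For $k=1,2,\dots$:

1. Find $(x^k,\zeta^k)$ such that $\|g(x^k)\|\le\delta^k$ and $\|G^k+T^*\sum_i\mu_i^k\|\le\varepsilon^k$.
2. Say that constraint $i$ *fails* if $\|w_i^k\|>\tau_i^k$. If constraint $i$ fails, or if $k>K_0$ and some constraint fails, set
$$r_i^{k+1}=\eta\,r_i^k,\qquad\tau_i^{k+1}=\tau_i^0\,\vartheta_i(r_i^{k+1})^{\alpha_i},$$
where $\eta=\eta_i$ for $k\le K_0$ and $\eta=\bar\eta$ afterwards. Otherwise set
$$r_i^{k+1}=r_i^k,\qquad\tau_i^{k+1}=\tau_i^k\,\vartheta_i(r_i^k)^{\beta_i}.$$
3. Set $\lambda_i^{k+1}=\mu_i^k$ if $\|\mu_i^k\|\le\nu_i(r_i^{k+1})^{\gamma_i}$, and $\lambda_i^{k+1}=\lambda_i^k$ otherwise.

In [1], $K_0$ is finite. The choice $K_0=\infty$ makes the penalty updates independent. As in [1], we study infinite runs and disregard the stopping test, to which we return in Section 5.4.

Since $s_i^k\in C_i$, we have $d_{C_i}(Tx^k)\le\|w_i^k\|$. The function $d_{C_i}\circ T$ is convex and continuous, hence weakly lower semicontinuous. Along any subsequence, therefore,

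$$x^k\rightharpoonup\bar x\quad\text{and}\quad\liminf\|w_i^k\|=0\qquad\Longrightarrow\qquad T\bar x\in C_i. \tag{4.2}$$

## 5. Convergence Theory.

Below, $K$ denotes an infinite set of iteration indices. In statements involving $K$, limits are taken along $K$.

### 5.1. The Basic Estimate.

The first lemma contains everything that the main theorem needs from Steps 2 and 3.

**Lemma 5.1.** *For each $i$:*

(a) *there is a constant $M_i$ such that $\|\lambda_i^k\|\le M_i(r_i^k)^{\gamma_i}$ for all $k$;*

(b) *either $r_i^k\to\infty$, or $r_i^k$ is eventually constant and $w_i^k\to0$.*

*Proof.* Choose $M_i\ge\nu_i$ so that (a) holds for $k=1$. Since $r_i^k$ is nondecreasing, both branches of Step 3 preserve the bound.

If $r_i^k$ is increased infinitely often, it tends to infinity. Otherwise, for all large $k$, Step 2 gives $\|w_i^k\|\le\tau_i^k$ and $\tau_i^{k+1}\le\theta_i^{\beta_i}\tau_i^k$. Hence $w_i^k\to0$. ∎

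We now test the optimality residual with a point of $D$.

**Lemma 5.2.** *There is a null sequence $\{\rho^k\}$ such that, for all $k$ and all $y\in D$,*

$$\langle G^k,x^k-y\rangle+\frac12\sum_{i=1}^m r_i^k\|w_i^k\|^2\ \le\ \varepsilon^k\|x^k-y\|+\rho^k. \tag{5.1}$$

*Proof.* Put

$$\rho_i^k:=\min\Big\{\|\lambda_i^k\|\,\|w_i^k\|,\ \frac{\|\lambda_i^k\|^2}{2r_i^k}\Big\}.$$

If $r_i^k\to\infty$, the second entry tends to zero by Lemma 5.1(a), because $\gamma_i<\frac12$. Otherwise $\lambda_i^k$ is bounded and $w_i^k\to0$, so the first entry tends to zero. Thus $\rho^k:=\sum_i\rho_i^k\to0$.

Since $Ty\in C_i$, (2.1) with $z=Tx^k+\lambda_i^k/r_i^k$ gives $(\mu_i^k,s_i^k-Ty)\ge0$. Therefore

$$(\mu_i^k,Tx^k-Ty)\ \ge\ (\mu_i^k,w_i^k)\ \ge\ r_i^k\|w_i^k\|^2-\|\lambda_i^k\|\,\|w_i^k\|\ \ge\ \tfrac12r_i^k\|w_i^k\|^2-\rho_i^k.$$

The last step is trivial for the first entry of the minimum and is Young's inequality for the second. Now sum over $i$ and use $\langle G^k+T^*\sum_i\mu_i^k,\,x^k-y\rangle\le\varepsilon^k\|x^k-y\|$, which holds by Step 1. ∎

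### 5.2. Convergence to Stationary Points.

The first term of (5.1) gives stationarity and the second gives feasibility.

**Theorem 5.3.** *Let (A0), (A1) and (A3) hold, and let $\{x^k\}_{k\in K}$ be bounded.*

(a) *For every $y\in D$, we have $\limsup\langle G^k,x^k-y\rangle\le0$.*

(b) *If $\{G^k\}_{k\in K}$ is bounded, then $d_{C_i}(Tx^k)\to0$ for every $i$. If in addition $x^k\rightharpoonup\bar x$, then $\bar x$ is feasible.*

(c) *If (A5) holds, $x^k\rightharpoonup\bar x$, $\zeta^k\rightharpoonup^*\bar\zeta$ and $T\bar x\in C$, then $\bar x$ is stationary with multiplier $\bar\zeta$. If $T$ is surjective, (3.2) holds as well.*

*Proof.* For fixed $y\in D$, the right side of (5.1) tends to zero along $K$. This proves (a). Moreover, if $x^k\rightharpoonup\bar x$, then $g(\bar x)=0$ by (A3) and Step 1.

For (b), fix $y\in D$, which exists by (A0). The first term of (5.1) is bounded on $K$, and hence so is $r_i^k\|w_i^k\|^2$. Thus $w_i^k\to0$ in both alternatives of Lemma 5.1(b). Now use $d_{C_i}(Tx^k)\le\|w_i^k\|$ and (4.2).

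For (c), part (a) with $y=\bar x$ is the premise of (A5). Hence, for every $y\in D$,

$$\langle G(\bar x,\bar\zeta),\bar x-y\rangle\le\liminf\langle G^k,x^k-y\rangle\le0.$$

This is (3.1). The last assertion is Remark 3.2. ∎

*Remark 5.4* (Relation to the Original Statements). Part (c) is [1, Th. 5.15], with the cone corrected and without (A2), (A4) or $K_0<\infty$. Part (a) is the asymptotic stationarity assertion [1, (5.17)]. The hypotheses of [1, Cor. 5.10] imply that $\{G^k\}$ is bounded. Under them, part (b) gives $T\bar x\in C$, whereas that corollary only places $T\bar x$ in the convex hull of $\bigcup_iC_i$.

The next result gives two settings in which neither (A5) nor feasibility of the limit has to be assumed. The second is that of [1, Cor. 5.16]. It uses the following conditions:

- (A6) $f'$ is pseudomonotone, that is, the implication in (A5) holds with $f'$ in place of $G$ and for all $y\in X$.
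- (A7) $g':X\to\mathcal L(X,Y)$ is sequentially weak-to-norm continuous, and each $g'(x)^*$ is sequentially weak\*-to-norm continuous.
- (A8) $f'$ is bounded on bounded sets.

**Corollary 5.5.** *Let (A0), (A1) and (A3) hold. Then $\bar x$ is stationary in each of the following cases:*

(i) *$x^k\to\bar x$ and $\zeta^k\rightharpoonup^*\bar\zeta$ along $K$;*

(ii) *$x^k\rightharpoonup\bar x$ along $K$, (A6)–(A8) hold, and $0\in\operatorname{int}\,g'(\bar x)(D-\bar x)$.*

*Proof.* In case (i), (A1) gives $G^k\rightharpoonup^*G(\bar x,\bar\zeta)$. So $\{G^k\}_{k\in K}$ is bounded and $\bar x$ is feasible by Theorem 5.3(b). Passing to the limit in Theorem 5.3(a) gives (3.1).

In case (ii), $A:=g'(\bar x)$ is surjective, so $A^*$ is bounded below. By (A7), weak\* null sequences in $Y^*$ are then norm null. The Josefson–Nissenzweig theorem [9, Ch. XII] states that the dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. Hence $\dim Y<\infty$.

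Suppose $\{\zeta^k\}_{k\in K}$ is unbounded. Along a subsequence, $\|\zeta^k\|\to\infty$ and $\zeta^k/\|\zeta^k\|\to\xi\ne0$. By (A7) and (A8), $G^k/\|\zeta^k\|\to A^*\xi$. Theorem 5.3(a) then gives $\langle\xi,A(y-\bar x)\rangle\ge0$ for all $y\in D$, contradicting the interior condition.

Thus $\zeta^k$ and $G^k$ are bounded on $K$. So $\bar x$ is feasible by Theorem 5.3(b), and a subsequence of $\{\zeta^k\}_{k\in K}$ converges. For sequences as in (A5), (A7) gives $g'(x_k)^*\zeta_k\to g'(x)^*\zeta$, so (A5) follows from (A6). Theorem 5.3(c) now applies. ∎

### 5.3. Feasibility under Weak Scaling.

The feasibility theorem [1, Th. 5.9] allows $G^k$ to be unbounded and requires instead that

$$G^k/r_i^k\rightharpoonup^*0\ \text{ along }K\qquad\text{for each }i\text{ with }r_i^k\to\infty. \tag{5.2}$$

When $K_0$ is finite, Step 2 makes the ratios $t_i:=r_i^k/\sum_jr_j^k$ independent of $k>K_0$. In that case (5.2) is equivalent to [1, (5.15)].

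Part (a) below shows that the hypotheses of the two theorems in [1] together already imply feasibility. Part (b) recovers [1, (5.16) and Cor. 5.12]. Its proof is a shortened form of the weak limit argument given there, and its last step is the standard argument for fixed points of averaged projections; cf. [3, Prop. 4.34].

**Theorem 5.6.** *Let (A0) and (A1) hold, let $x^k\rightharpoonup\bar x$ along $K$, and assume (5.2).*

(a) *If (A5) holds and $\zeta^k\rightharpoonup^*\bar\zeta$, then $T\bar x\in C$. If (A3) also holds, then $\bar x$ is stationary.*

(b) *If (A2) holds and $K_0<\infty$, then $T\bar x=\sum_it_i\bar s_i$ for some $\bar s_i\in C_i$. Moreover, $T\bar x\in C$ if $m=1$, if every $\mathbf P_{C_i}$ is weakly sequentially continuous, or if $Tx^k\to T\bar x$.*

The last condition covers cases (c)–(f) of [1, Cor. 5.12].

*Proof.* Fix $y\in D$.

(a) By Lemma 5.1(b) and (4.2), we need only consider $i$ with $r_i^k\to\infty$. For such $i$, (5.1) gives

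$$\tfrac12\|w_i^k\|^2\le\langle G^k,y-x^k\rangle/r_i^k+o(1).$$

Suppose $\langle G^k,x^k-\bar x\rangle\ge0$ for infinitely many $k\in K$. For those $k$, the right side is at most $\langle G^k,y-\bar x\rangle/r_i^k+o(1)$, which tends to zero by (5.2). Otherwise the premise of (A5) holds, and its conclusion bounds $\langle G^k,y-x^k\rangle$ from above. In both cases $\liminf\|w_i^k\|=0$. Now apply (4.2) and Theorem 5.3(c).

(b) If the penalties are bounded, then $T\bar x\in C$ by Lemma 5.1(b) and (4.2), and we take $\bar s_i=T\bar x$. Otherwise they all tend to infinity, and $\lambda_i^k/r_i^k\to0$ by Lemma 5.1(a). The $s_i^k$ are then bounded on $K$, so along a subsequence $s_i^k\rightharpoonup\bar s_i\in C_i$ for all $i$. Dividing the residual in Step 1 by $\sum_jr_j^k$ and using (5.2), we obtain

$$T^*\sum_it_i(T\bar x-\bar s_i)=0.$$

By (A2), $T\bar x=\sum_it_i\bar s_i$. This also settles the case $m=1$. In the other two cases $\bar s_i=\mathbf P_{C_i}(T\bar x)$, and (2.1) yields

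$$\sum_it_i\|T\bar x-\bar s_i\|^2\le\sum_it_i\,(T\bar x-\bar s_i,\,T\bar x-Ty)=0.$$

Hence $T\bar x=\bar s_i\in C_i$ for every $i$. ∎

### 5.4. Finite Termination.

The stopping test of [1] compares the two residuals in Step 1 and $\max_id_{C_i}(Tx^k)$ with fixed positive tolerances. The residuals tend to zero by construction. Hence, under the hypotheses of Theorem 5.3(b), the test is met after finitely many iterations.

We also recover [1, Th. 5.6]. Let $\mathbb P_i$ be the set of iterations at which constraint $i$ fails, and let $\mathbb M_i$ be the set at which $\lambda_i^{k+1}=\mu_i^k$.

**Theorem 5.7.** *If $\mathbb P_i^c\cup\mathbb M_i$ is infinite, then $w_i^k\to0$, and hence $d_{C_i}(Tx^k)\to0$, along this set. If $\mathbb P_i$ or $\mathbb M_i^c$ is finite, this holds for the whole sequence.*

*Proof.* By Lemma 5.1(b), we may assume $r_i^k\to\infty$. Induction on Step 2 gives $\tau_i^k\le\tau_i^0(r_i^k)^{-\alpha_i}$, so $\|w_i^k\|\le\tau_i^k\to0$ on $\mathbb P_i^c$. On $\mathbb M_i$,

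$$\|w_i^k\|=\|\lambda_i^{k+1}-\lambda_i^k\|/r_i^k\le2M_i(r_i^{k+1})^{\gamma_i}/r_i^k\to0,$$

because $r_i^{k+1}/r_i^k$ is bounded. ∎

*Remark 5.8* (Choice of Subsequence). By Theorem 5.7 and (4.2), a weak limit $\bar x$ along $K$ satisfies $T\bar x\in C$ if $K\cap(\mathbb P_i^c\cup\mathbb M_i)$ is infinite for every $i$. The first assertion of [1, Th. 5.9] omits the intersection with $K$. Example 6.2 shows that it cannot be omitted.

## 6. Examples.

Both examples satisfy (A0)–(A4) in the form stated in [1].

**Example 6.1** (Failure of the Multiplier Form). Let $X$ be a Hilbert space, identified with its dual, and let $T$ satisfy (A2) without being surjective. The range of $T$ is dense but not closed. By the closed range theorem, there is an element

$$a\in\overline{\operatorname{ran}T^*}\setminus\operatorname{ran}T^*.$$

For instance, take $X=Z=\ell^2$, $Tx=(x_n/n)_n$ and $a=(1/n)_n$. Set

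$$m=1,\qquad C=\{0\},\qquad g\equiv0,\qquad f(x)=\tfrac12\|x-a\|^2.$$

Assumption (A5) holds because $x\mapsto(x-a,x-y)$ is weakly lower semicontinuous. Step 1 can be solved with $\varepsilon^k=0$ and $\zeta^k=0$ by minimizing the strongly convex function $f(x)+(\lambda_1^k,Tx)+\frac12r_1^k\|Tx\|^2$.

With $y=0$, (5.1) gives $(x^k-a,x^k)\le\rho^k$, so $x^k$ and $G^k$ are bounded. Weak accumulation points $\bar x$ therefore exist, and by Theorem 5.3 they are feasible and stationary.

However, (3.2) would require $a-\bar x\in\operatorname{ran}T^*$ with $\bar x\in\ker T$. Both $a$ and $\operatorname{ran}T^*$ are orthogonal to $\ker T$. This forces $\bar x=0$ and $a\in\operatorname{ran}T^*$, a contradiction.

**Example 6.2** (An Infeasible Weak Limit). Let $X=Z=\mathbb R\times\ell^2$, $Y=\ell^2$, $T=I$, $f\equiv0$ and $g(t,v)=(v_n/n)_n$. Take

$$C_1=\{(t,v)\mid\|v\|\le t\},\qquad C_2=\{(t,v)\mid t\le0\}.$$

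Then $C=\{0\}$. Assumption (A4) holds because $\|v\|\le t+\sqrt2\,d_{C_1}(t,v)$ and $t\le d_{C_2}(t,v)$. For both constraints choose

$$\lambda_i^1=0,\quad r_i^1=\tau_i^0=\alpha_i=\beta_i=1,\quad\theta_i=\nu_i=\tfrac12,\quad\gamma_i=\tfrac14,\quad\eta_i=\bar\eta=2.$$

Let $\delta^k=3/k$ and $\varepsilon^k=0$, and let $u_k$ be the $k$th unit vector of $\ell^2$. We construct a run in which the multipliers $\lambda_i^k$ stay zero and the two penalties share a value $r^k\ge1$.

For even $k$, take $x^k=0$ and $\zeta^k=0$. Then $w_i^k=\mu_i^k=0$, Step 1 holds, and neither constraint fails.

For odd $k$, take $x^k=(1,3u_k)$ and $\zeta^k=-kr^ku_k$. Then

$$w_1^k=(-1,u_k),\qquad w_2^k=(1,0),\qquad G^k=(0,-r^ku_k)=-\mu_1^k-\mu_2^k,$$

so Step 1 holds. Both constraints fail, since $\tau_i^k\le\frac12$. Both trial multipliers are rejected, since $\|\mu_i^k\|\ge r^k>\frac12(2r^k)^{1/4}$.

Each $\mathbb P_i^c$ is infinite, and (5.2) holds along the odd indices. Yet along those indices $x^k\rightharpoonup(1,0)\notin C$. In particular, the convex combination in Theorem 5.6(b) cannot in general be improved to $T\bar x\in C$.
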